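\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\title{\textbf{Facets of a mixed-integer bilinear covering set with bounds on both factors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe, in the original variables, the convex hull of a mixed-integer bilinear covering set in which both the integer and the continuous variables are bounded. The description holds under a constant capacity condition. It covers the demand constraints of trim-loss models and contains the theorem of Rahman and Mahajan, where only the integer variables are bounded. We also give an extended formulation whose size is logarithmic in the bounds. For the set of Rahman and Mahajan it replaces a pseudopolynomial formulation, and its size is optimal up to a constant factor. Separation takes polynomial time. Without the capacity condition, linear optimization over the set is NP-hard.
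\end{abstract}

\section{Introduction}

Given $r,v>0$ and a vector $u$ of positive integers, we study the set
\[
S^B=\Big\{(x,y)\in\Z^n_+\times\R^n_+ : \sum_{i=1}^n x_iy_i\ge r,\ \ x_i\le u_i,\ y_i\le v,\ i=1,\dots,n\Big\}.
\]
We assume that $\Delta=v\sum_i u_i-r$ is nonnegative, so that $S^B\neq\emptyset$. We say that $S^B$ has \emph{constant capacity} if $\min\{u_iv,r,\Delta\}$ does not depend on $i$. Equivalently, one of the following holds:
\[
\text{(I) } u_iv\ge r \text{ for all } i;\qquad
\text{(II) } u_1=\dots=u_n<r/v;\qquad
\text{(III) } u_iv\ge\Delta \text{ for all } i.
\]
In a trim-loss model \cite{Har}, $x_i$ counts the pieces of one product in pattern $i$, $y_i$ is the run length of that pattern, and $r$ is the demand. The roll width bounds $x_i$, and a limit on run lengths bounds $y_i$. When the patterns are interchangeable, neither bound depends on $i$, so the capacity is constant.

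Let $S^U$ be the set obtained by deleting the bounds $y_i\le v$. Rahman and Mahajan \cite{RM} determined $\conv(S^U)$. Their result corresponds to the range $v\ge r$ of case (I). For smaller $v$, their inequalities leave a gap. Take the problem
\[
\min\Big\{\sum_{i=1}^3(x_i+2y_i) : \sum_{i=1}^3x_iy_i\ge4,\ x\in\{0,1,2,3\}^3,\ y\in[0,1]^3\Big\}. \tag{E}\label{E}
\]
The point with $(x_i,y_i)=(\frac43,\frac49)$ for all $i$ belongs to $\conv(S^U)$. It satisfies all bounds and the McCormick inequality $\sum_i\min\{x_i,3y_i\}\ge4$, and its objective value is $\frac{20}3$. The optimal value is $8$, and we will see that $\sum_i(x_i+2y_i)\ge8$ defines a facet.

The convex hull without any upper bounds is due to Tawarmalani, Richard and Chung \cite{TRC}. Both \cite{TRC} and \cite{RM} use orthogonal disjunctions, which depend on a single product being able to meet the demand. Less is known when both factors are bounded. For binary $x$, Chung, Richard and Tawarmalani \cite{CRT} found families of facets and related the set to single-node flow sets. The flow set with equal capacities was convexified by Padberg, Van Roy and Wolsey \cite{PVW}, and our inequalities have the shape of their flow covers. For continuous $x$, Dey, Santana and Wang \cite{DSW} gave an exact conic formulation of exponential size, and Gu, Dey and Richard \cite{GDR} approximated the hull within a factor of $4$ for minimal covers, the analogue of (III). Oh and Yang \cite{OY} recently convexified a different bounded set, with constraints $xy_j\le a_j$. We know of no earlier complete description with general integer $x$, arbitrary $n$ and $v<r$.

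In this article we describe $\conv(S^B)$ for every set of constant capacity (Theorems \ref{ThMain} and \ref{ThCover}). Each inequality selects one vertex of an explicit polygon for each index, and the polygons are linked by at most four scalars, whatever the value of $n$. In cases (I) and (II) with $r/v$ an integer, all coefficients are given in closed form (Corollary \ref{CorRM} and Theorem \ref{ThClosed}). We then construct an extended formulation with $O(\sum_i\log(u_i+1))$ inequalities. The formulation of $\conv(S^U)$ in \cite{RM} has more than $\sum_iu_i$, and we show that the logarithmic order is optimal for that set. Finally we treat separation, and show that unrestricted bounds on either factor make the problem NP-hard.

Dividing $y$ and $r$ by $v$, \emph{we assume $v=1$} unless stated otherwise. We write $N=\{1,\dots,n\}$, $z_i=(x_i,y_i)$ and $z=(z_1,\dots,z_n)$. For a vector $w$ and $J\subseteq N$, let $w(J)=\sum_{i\in J}w_i$, and let $t^+=\max\{t,0\}$. Put
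\[
f=r-\lceil r\rceil+1\in(0,1],\qquad F_i=(u_i,1),\qquad G_i=\Big(u_i,\,1-\frac{1-f}{u_i}\Big).
\]
The pair $z_i$ is \emph{full} if $z_i=F_i$. The box $\{z:0\le z_i\le F_i,\ i\in N\}$ is denoted by $\B$. When all $u_i$ are equal, we drop the subscript from objects that depend only on $u_i$.

\section{Convexification via the Dominant}

In place of orthogonal disjunctions we use the dominant $D=\conv(S^B)+\R^{2n}_+$. The following facts are standard for monotone sets.

\begin{proposition}\label{PrDom}
$D$ is a pointed polyhedron whose extreme points lie in $S^B$, and $\conv(S^B)=D\cap\B$. If $\bar z\in\B\setminus\conv(S^B)$, then $a\cdot\bar z<\min_{z\in S^B}a\cdot z$ for some $a$ with all components positive.
\end{proposition}

\begin{proof}
The first claim holds because $S^B$ is a finite union of polytopes. Setting one coordinate to its upper bound is an affine map of $S^B$ into itself, hence of $\conv(S^B)$ into itself. By convexity, any increase of a coordinate within $\B$ preserves membership in $\conv(S^B)$. This gives the second claim. Thus $\bar z\notin D$, and some $a\ge0$ strictly separates $\bar z$ from $D$. As $S^B$ is compact, $a$ can be perturbed to a positive vector.
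\end{proof}

For $0<p\le u_i$, the pairs with product $p$ form the finite set
\[
H_i(p)=\{(k,p/k): k\in\Z,\ p\le k\le u_i\}.
\]
We also put $H_i(0)=\{(0,0)\}$. For $p>0$, as in \cite{TRC,RM}, the edges of $\conv(H_i(p))+\R^2_+$ are given by $\ell_{ik}\ge1$, where
\begin{equation}\label{ell}
\ell_{ik}(x,y)=
\begin{cases}
x/\lceil p\rceil, & k=\lceil p\rceil,\\[2pt]
\dfrac{px+k(k-1)y}{p(2k-1)}, & \lceil p\rceil<k\le u_i,\\[8pt]
u_iy/p, & k=u_i+1.
\end{cases}
\end{equation}
Edges $k$ and $k+1$ meet at $(k,p/k)$. By polarity, the coefficient vectors of the $\ell_{ik}$ are the vertices of
\begin{equation}\label{blocker}
\{a\in\R^2_+: a\cdot h\ge1\ \text{for all } h\in H_i(p)\}.
\end{equation}
Likewise, the nondecreasing affine functions that are nonnegative on $H_i(p)$ form a three-dimensional cone $\mathcal C_i(p)$. Its extreme rays, in cyclic order, are spanned by the constant $1$ and the functions $\ell_{ik}-1$.

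\section{On The Mixed-Integer Bilinear Covering Set $S^B$}

\subsection{The Extreme Point Description of the Dominant}

In this subsection $u$ is arbitrary.

\begin{definition}[Basic Point]
Let $J\subset N$ and $i\notin J$ satisfy $0<\rho_J\le u_i$, where $\rho_J=r-u(J)$. Let $m_J=\rho_J-f\in\Z_+$. Start with the pairs in $J$ full and all other pairs zero. A basic point results from one of the following changes.
\begin{description}
\item[Type 1:] Choose $z_i\in H_i(\rho_J)$.
\item[Type 2:] Set $z_i=(m_J,1)$, and choose $z_j\in H_j(f)$ for one $j\notin J\cup\{i\}$.
\item[Type 3:] Set $z_i=(m_J+1,1)$, and set $z_j=G_j$ for one $j\in J$.
\end{description}
\end{definition}

In each case the products add up to $r$, so basic points lie in $S^B$.

\begin{theorem}\label{ThExt}
Every extreme point of $D$ is basic. If $r\le1$ or $r\in\Z$, every extreme point is of type 1.
\end{theorem}

\begin{proof}
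Let $z$ be extreme. Then $z\in S^B$, and
\begin{equation}\label{mid}
z',z''\in S^B\ \text{ and }\ \tfrac12(z'+z'')\le z\quad\Longrightarrow\quad z'=z''=z.
\end{equation}
In particular $z$ is minimal in $S^B$. Hence $\sum_tx_ty_t=r$, and $x_t=0$ if and only if $y_t=0$. At most one index $j$ has $0<y_j<1$, since two such variables could be perturbed in opposite directions. At most one index $i$ has $y_i=1$ and $0<x_i<u_i$, since one unit of $x$ could be moved either way between two such indices. All other pairs are zero or full.

If exactly one of $i,j$ exists, then $z$ is of type 1, with $J$ the set of full pairs. If neither exists, the same holds after removing one full pair from $J$.

Suppose that both exist, and put $k=x_j$ and $p=ky_j\in(0,k)$. Then $r>1$. All other products are integers, so $p-f\in\Z$. If $1\le p\le k-1$, the two points obtained by replacing $(x_i,y_j)$ with $(x_i\pm1,\,y_j\mp1/k)$ contradict \eqref{mid}. Therefore $f<1$ and $p\in\{f,\,k-1+f\}$. If $p=f$, then $z$ is of type 2.

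Otherwise $k\ge2$ and $y_j=1-(1-f)/k$. If $k<u_j$, replace $(x_i,x_j,y_j)$ with
\[
\Big(x_i\mp1,\ k\pm1,\ 1-\frac{1-f}{k\pm1}\Big).
\]
Both points lie in $S^B$. Their midpoint is at most $z$ because $-1/k$ is concave, which contradicts \eqref{mid}. So $z_j=G_j$. Let $J$ consist of $j$ and the full pairs. Then $\rho_J=x_i-1+f$, and $z$ is of type 3.
\end{proof}

For continuous $x$, an extreme point has at most one pair away from the corners of its box \cite{DSW}. Types 2 and 3 are caused by integrality, and both are needed. Indeed, let $u=(2,2)$. The minimum of $x_1+3y_2$ for $r=\frac32$ and that of $x_1+y_2$ for $r=\frac52$ both equal $\frac74$. Among basic points, the first is attained only by type 2 and the second only by type 3.

\subsection{The Convex Hull Description of $S^B$}

We treat (I) and (II) together. Let
\[
\bar u=\min_iu_i,\qquad q=\lceil r/\bar u\rceil-1,\qquad \rho=r-q\bar u,\qquad m=\rho-f.
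\]
Then $q=0$ in case (I), and $1\le q\le n-1$ in case (II). In both cases $(J,i)$ is admissible in the definition of a basic point exactly when $|J|=q$ and $i\notin J$, and then $\rho_J=\rho$ and $m_J=m$. Define the polytope
\[
\Omega=\{(\lambda,\theta,\xi,\eta)\in\R^4_+:\ \theta\le1,\ \ 1+\xi+\eta\le\lambda\le\bar u/\rho\}.
\]
For $\omega\in\Omega$, the following table attaches two numbers to each pair $h$ that can occur in a basic point.
\[
\begin{array}{c|c|c|c}
\text{row}&h&L&U\\ \hline
1&F_i&\lambda&0\\
2&\text{any point of }H_i(\rho)&1&\lambda-1\\
3&(m,1)&1-\theta&\lambda-1+\theta\\
4&\text{any point of }H_i(f)&\theta&\lambda-\theta\\
5&(m+1,1)&1+\eta&\xi\\
6&G_i&1+\xi&\eta\\
7&(0,0)&0&1+\xi+\eta
\end{array}
\]
The last two columns define the polygons
\begin{align*}
P_i(\omega)&=\{a\in\R^2_+: a\cdot h\ge L\ \text{in every row}\},\\
Q_i(\omega)&=\{a\in\R^2_+: a\cdot(F_i-h)\le U\ \text{in every row}\}.
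\end{align*}
The vector $\omega$ enters only the right-hand sides. So the condition that three constraint lines of one polygon, not all parallel, share a point is a linear equation in $\omega$. Call $\omega\in\Omega$ \emph{critical} if it is the unique solution of a system made of such equations and of constraints of $\Omega$ taken at equality. Four equations suffice, so the number of critical vectors is bounded by a polynomial in $\max_iu_i$, independently of $n$.

We can now state the main result.

\begin{theorem}\label{ThMain}
In cases (I) and (II), $\conv(S^B)$ is the set of all $z\in\B$ that satisfy
\begin{equation}\label{main}
\sum_{i\notin T}a_i\cdot z_i-\sum_{i\in T}a_i\cdot(F_i-z_i)\ \ge\ 1
\end{equation}
for every critical $\omega$, every $T\subset N$ with $|T|=q$, and every choice of vertices $a_i$ of $P_i(\omega)$, $i\notin T$, and of $Q_i(\omega)$, $i\in T$.
\end{theorem}

\begin{proof}
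Write $\Gamma(z)$ for the left side of \eqref{main}. It is nondecreasing, so by Theorem \ref{ThExt} it suffices to check validity at basic points. The term of index $i$ is at least $L$ if $i\notin T$, and at least $L-(L+U)$ if $i\in T$, with $L,U$ taken from the row of $z_i$.

A point of type 1 or 2 uses rows 1--4 and 7. There $L+U\le\lambda$, and the values $L$ add up to $q\lambda+1$. Hence $\Gamma\ge1$. For a point of type 3, put $\kappa=1+\xi+\eta$ and lower $L$ in row 1 to $\kappa$. Then $L+U=\kappa$ in all rows used, and the values $L$ add up to $(q-1)\kappa+(1+\eta)+(1+\xi)=q\kappa+1$. Again $\Gamma\ge1$.

Conversely, let $\bar z\in\B\setminus\conv(S^B)$. Take positive vectors $a_i=(c_i,d_i)$ from Proposition \ref{PrDom}, and let $\delta=\min_{z\in S^B}a\cdot z$. We construct $T$ and $\omega$ for which the $a_i$, after scaling, lie in the required polygons.

\smallskip\noindent\textsc{Step 1: Normalization.}
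Put $w_i=a_i\cdot F_i$. Let $T$ index $q$ smallest values $w_i$, and let $s\notin T$ index the next one. Set $\lambda=w_s$ and $T'=T\cup\{s\}$. On $\B$ we have $a_i\cdot z_i\ge w_it_i$, where $t_i=x_iy_i/u_i\in[0,1]$. In case (II), $\sum_it_i\ge q+\rho/\bar u$ on $S^B$, and therefore $\delta\ge w(T)+\lambda\rho/\bar u$. In case (I), $\delta>0=w(T)$. So we may scale $a$ to obtain $\delta=w(T)+1$. Now $\Gamma(z)=a\cdot z-w(T)$ satisfies
\[
\Gamma\ge1\ \text{on } S^B,\qquad \Gamma(\bar z)<1,
\]
and $\lambda\le\bar u/\rho$ in case (II).

\smallskip\noindent\textsc{Step 2: Rows 1 and 2.}
Define $\phi_i(h)=a_i\cdot h+(\lambda-w_i)^+$. In rows 1--4 the condition on $a_i$ reads $\phi_i(h)\ge L$, whether or not $i\in T$. Row 1 clearly holds.

Suppose that $I\subseteq N$ contains at most one element of $T'$. Let $J=T'\setminus I$ if $I$ meets $T'$, and $J=T$ otherwise. Then $|J|=q$, $J\cap I=\emptyset$ and $w(J)=w(T)+\sum_{i\in I}(\lambda-w_i)^+$. Hence
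\begin{equation}\label{red}
\Gamma(z)=\sum_{i\in I}\phi_i(z_i)\quad\text{if $z$ is full on $J$ and zero outside $I\cup J$.}
\end{equation}
Taking $I=\{i\}$ and points of type 1 gives row 2. We will use it at the point
\[
h^*=\Big(m+1,\,1-\frac{1-f}{m+1}\Big)\in H_i(\rho).
\]

\smallskip\noindent\textsc{Step 3: Rows 3 and 4.}
We claim that
\begin{equation}\label{pair}
\phi_i(m,1)+\phi_j(h)\ge1\qquad\text{for all } i,j\in N \text{ and } h\in H_j(f).
\end{equation}
If $i=j$, then $(m,1)+h\ge h^*$, so the left side is at least $\phi_i(h^*)\ge1$. If $i\ne j$ and they are not both in $T'$, apply \eqref{red} to a point of type 2.

Now let $i\ne j$ both lie in $T'$, so that we are in case (II). The point of type 3 with $J=T'\setminus\{i\}$ gives
\[
\phi_i(m,1)+c_i-(1-f)d_j/\bar u\ \ge\ 1.
\]
Since $h\ge(1,f/\bar u)$ and $w_i,w_j\le\lambda$, we also have
\[
\phi_j(h)+\frac{(1-f)d_j}{\bar u}\ \ge\ \frac{w_j}{\bar u}+\lambda-w_j\ \ge\ \frac{\lambda}{\bar u}\ \ge\ \frac{w_i}{\bar u}\ \ge\ c_i.
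\]
Adding these two inequalities proves \eqref{pair}. Rows 3 and 4 therefore hold with
\[
\theta=\min\big\{1,\ \min\{\phi_j(h): j\in N,\ h\in H_j(f)\}\big\}.
\]

\smallskip\noindent\textsc{Step 4: Rows 5--7.}
In case (I), $T$ is empty. Replace $\lambda$ by $1$ and put $\xi=\eta=0$. Rows 5 and 6 follow from row 2, since their points dominate points of $H_i(\rho)$. Row 7 is trivial.

In case (II), write $e=(m+1,1)$ and note that $e+G-F\ge h^*$. Let
\begin{align*}
\xi_0&=\max_{i\in T}a_i\cdot(F-e),&\xi_1&=\min_{j\notin T}a_j\cdot G-1,\\
\eta_0&=\max_{j\in T}a_j\cdot(F-G),&\eta_1&=\min_{i\notin T}a_i\cdot e-1.
\end{align*}
We need $\xi\in[\xi_0,\xi_1]$ and $\eta\in[\eta_0,\eta_1]$ with $\max_{t\in T}w_t\le1+\xi+\eta\le\lambda$. For $i\neq j$ and $t\in T$, we evaluate $\Gamma$ at four points of type 3 with $z_i=e$ and $z_j=G$:
\[
\begin{array}{l|l|l}
 &J&\Gamma\\ \hline
i\notin T,\ j\in T&T&a_i\cdot e-a_j\cdot(F-G)\\
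i\in T,\ j\notin T&(T\setminus\{i\})\cup\{j\}&a_j\cdot G-a_i\cdot(F-e)\\
i,j\in T&T'\setminus\{i\}&\lambda-a_i\cdot(F-e)-a_j\cdot(F-G)\\
i,j\notin T&(T\setminus\{t\})\cup\{j\}&a_i\cdot e+a_j\cdot G-w_t
\end{array}
\]
Each expression is at least $1$. For the last two this remains true when $i=j$, because they are then at least $\phi_i(e+G-F)\ge\phi_i(h^*)\ge 1$. In order, the four lines give
\[
\eta_0\le\eta_1,\qquad \xi_0\le\xi_1,\qquad 1+\xi_0+\eta_0\le\lambda,\qquad \max_{t\in T}w_t\le1+\xi_1+\eta_1.
\]
So the nonempty intervals $[1+\xi_0+\eta_0,\,1+\xi_1+\eta_1]$ and $[\max_{t\in T}w_t,\,\lambda]$ intersect, and suitable $\xi,\eta\ge0$ exist.

\smallskip\noindent\textsc{Step 5: Passing to vertices.}
With $T$ fixed, consider all $(\omega,a)$ such that $\omega\in\Omega$ and each $a_i$ lies in its polygon. They form a pointed polyhedron. On it, $\Gamma(\bar z)$ is a linear function that takes a value below $1$ and, by row 7, is at least $-q\bar u/\rho$. It therefore takes a value below $1$ at a vertex $(\omega,a)$. Each $a_i$ is then a vertex of its polygon. Two independent tight constraints express $a_i$ as an affine function of $\omega$. After this substitution the remaining tight constraints determine $\omega$ uniquely, so $\omega$ is critical.
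\end{proof}

The proof shows that in case (I) one may fix $\lambda=1$ and $\xi=\eta=0$, which leaves the single parameter $\theta$.

Case (III) also needs one parameter. If $\Delta<1$, then $x=u$ on $S^B$, and $S^B$ is already a polytope. For $\Delta\ge1$ and $\xi\in[0,1]$, define the bounded polygon
\[
R_i(\xi)=\Big\{a=(c,d)\in\R^2_+:\ c\lfloor\Delta\rfloor\le\xi,\ \ \frac{(1-f)d}{u_i}\le1-\xi,\ \ a\cdot(F_i-h)\le1\ \ \forall h\in H_i(u_i-\Delta)\Big\}.
\]
Critical values of $\xi$ are defined as before, with $[0,1]$ in place of $\Omega$.

\begin{theorem}\label{ThCover}
In case (III) with $\Delta\ge1$, $\conv(S^B)$ is the set of all $z\in\B$ that satisfy $\sum_{i\in N}a_i\cdot(F_i-z_i)\le1$ for every critical $\xi$ and every choice of vertices $a_i$ of $R_i(\xi)$.
\end{theorem}

\begin{proof}
Represent an extreme point of $D$ as a basic point, of type 1 if $r\in\Z$. Let $I=N\setminus(J\cup\{i\})$, so that $\Delta=u(I)+u_i-\rho_J$. If $I\ne\emptyset$, then $I=\{t\}$, $u_t=\Delta$, $\rho_J=u_i$ and $r\in\Z$. Thus $z_t=0$ and all other pairs are full. If $I=\emptyset$, then $\rho_J=u_i-\Delta$ and type 2 is impossible. Since $\Delta=\lfloor\Delta\rfloor+1-f$, in every extreme point all pairs are full except for
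\begin{equation}\label{cover}
\text{one pair } z_i\in H_i(u_i-\Delta),\qquad\text{or}\qquad\text{two pairs } z_i=(u_i-\lfloor\Delta\rfloor,1),\ z_j=G_j.
\end{equation}
Validity follows.

For the converse, take $\bar z$ and $a_i=(c_i,d_i)$ as in Proposition \ref{PrDom}, scaled so that the maximum of $\sum_ia_i\cdot(F_i-z_i)$ over $S^B$ is $1$. The value at $\bar z$ exceeds $1$. Points of the first kind in \eqref{cover} give the last condition of $R_i$. Starting with all pairs full, lower $x_i$ by $\lfloor\Delta\rfloor$ and $y_j$ by $(1-f)/u_j$. The sum of products falls by at most $\Delta$, even if $i=j$. Hence $c_i\lfloor\Delta\rfloor+(1-f)d_j/u_j\le1$ for all $i,j$. So $a_i\in R_i(\xi)$ for all $i$, where $\xi=\max_ic_i\lfloor\Delta\rfloor$. We finish as in Step 5 above.
\end{proof}

\subsection{Facet Defining Inequalities of $\conv(S^B)$}

When all extreme points are of type 1, the coefficients can be written down directly. In this subsection the functions \eqref{ell} are taken with $p=\rho$.

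\begin{corollary}\label{CorRM}
In case (I), if $r\le1$ or $r\in\Z$, then $\conv(S^B)$ is the set of all $z\in\B$ with $\sum_i\ell_{ik_i}(z_i)\ge1$ for all choices $k_i\in\{\lceil r\rceil,\dots,u_i+1\}$.
\end{corollary}

\begin{proof}
By Theorem \ref{ThExt}, an inequality $a\cdot z\ge1$ with $a\ge0$ is valid exactly when each $a_i$ lies in the polygon \eqref{blocker} with $p=r$. Apply Proposition \ref{PrDom}, and replace each $a_i$ by a vertex that minimizes $a_i\cdot\bar z_i$.
\end{proof}

Undo the scaling for a moment, and let $v\ge r$. The terms in Corollary \ref{CorRM} become
\[
\frac{x_i}{2k-1}+\frac{k(k-1)\,y_i}{r(2k-1)}\quad(1\le k\le u_i)\qquad\text{and}\qquad \frac{u_iy_i}{r}.
\]
They do not depend on $v$, and $S^U$ is the increasing union of the sets $S^B$ as $v\to\infty$. Deleting the bounds $y_i\le v$ thus gives $\conv(S^U)$, which is the main theorem of \cite{RM}.

We turn to case (II) with $r\in\Z$. For $k=\rho,\dots,\bar u+1$ let $\lambda_k=\ell_k(F)\ge1$, that is,
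\[
\lambda_\rho=\lambda_{\bar u+1}=\frac{\bar u}{\rho},\qquad \lambda_k=\frac{\rho\bar u+k(k-1)}{\rho(2k-1)}\quad(\rho<k\le\bar u).
\]
The function $\ell_{k+1}-\ell_k$ vanishes at $(k,\rho/k)$ and has a negative coefficient of $x$. It is thus a positive multiple of $k^2y-\rho x$, and $\lambda_{k+1}-\lambda_k$ has the sign of $k^2-\rho\bar u$. So the sequence $(\lambda_k)$ splits into a strictly decreasing run and a strictly increasing run.

For $\min_k\lambda_k\le\lambda\le\bar u/\rho$, let $\mathcal L(\lambda)$ be the following list of affine functions:
\begin{align*}
&\text{(a)}\quad \ell_k&&\text{for each $k$ with }\lambda_k\ge\lambda,\\
&\text{(b)}\quad 1+\frac{\lambda-1}{\lambda_k-1}(\ell_k-1)&&\text{for each $k$ with }\lambda_k>\lambda,\\
&\text{(c)}\quad \frac{(\lambda_{k+1}-\lambda)\ell_k+(\lambda-\lambda_k)\ell_{k+1}}{\lambda_{k+1}-\lambda_k}&&\text{if $\lambda$ lies strictly between $\lambda_k$ and $\lambda_{k+1}$.}
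\end{align*}
There are at most two functions of kind (c).

\begin{theorem}\label{ThClosed}
In case (II) with $r\in\Z$, $\conv(S^B)$ is the set of all $z\in\B$ that satisfy
\begin{equation}\label{closed}
\sum_{i\in N}\psi_i(z_i)\ge q\lambda+1\qquad\text{for all }\lambda\in\{\lambda_\rho,\dots,\lambda_{\bar u}\}\text{ and }\psi_1,\dots,\psi_n\in\mathcal L(\lambda).
\end{equation}
\end{theorem}

\begin{proof}
For $\lambda\in\R$, $0\le h\le F$ and $z\in\B$, define
\begin{gather*}
A(\lambda)=\{\psi\in1+\mathcal C(\rho):\ \psi(0)\ge0,\ \psi(F)\ge\lambda\},\\
g_\lambda(h)=\min_{\psi\in A(\lambda)}\psi(h),\qquad \Phi_z(\lambda)=\sum_{i\in N}g_\lambda(z_i)-q\lambda-1.
\end{gather*}
The number $g_\lambda(h)$ is the value of a feasible, bounded linear program with $\lambda$ on the right-hand side. Hence $\Phi_z$ is convex and continuous.

If $\psi_i\in A(\lambda)$ for all $i$, then $\sum_i\psi_i(z_i)\ge q\lambda+1$ holds at points of type 1, and so on $D$. Since $\mathcal L(\lambda)\subseteq A(\lambda)$, the inequalities \eqref{closed} are valid.

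Let $\bar z\in\B\setminus\conv(S^B)$, and take $\lambda$ and $\phi_i$ from Steps 1 and 2 of the proof of Theorem \ref{ThMain}. Then $\phi_i\in A(\lambda)$ and $\sum_i\phi_i(\bar z_i)=\Gamma(\bar z)+q\lambda$, so $\Phi_{\bar z}(\lambda)<0$. We know that $\lambda\le\bar u/\rho$. Also $\lambda=a_s\cdot F\ge\min_k\lambda_k$, because $a_s$ lies in \eqref{blocker}.

We next find the vertices of $A(\lambda)$ for $\lambda$ in this range. A vertex in the relative interior of a $j$-dimensional face of $1+\mathcal C(\rho)$ is determined in that face by $j$ of the two equations $\psi(0)=0$ and $\psi(F)=\lambda$. The possibilities are as follows.
\begin{itemize}
\item The apex and the ray of constants can only give the constant $\lambda$.
\item The ray $1+t(\ell_k-1)$ gives (a) and (b).
\item The face between rays $k$ and $k+1$ gives (c).
\item In the other two faces of dimension two, $\psi(0)=0$ forces $\psi=t\ell_k$ with $t>1$ and $k\in\{\rho,\bar u+1\}$. Then $\psi(F)>\lambda$, so there is no vertex.
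\end{itemize}
Some function of kind (a) or (c) has $\psi(F)=\lambda$, and it is at most the constant $\lambda$ for $h\le F$. Therefore $g_\lambda(h)=\min_{\psi\in\mathcal L(\lambda)}\psi(h)$.

On an open interval between neighbouring values of the set $\{\lambda_k\}$, the indices in (a)--(c) are fixed and every listed function is affine in $\lambda$. So $\Phi_{\bar z}$ is concave there. If it is negative somewhere in the interval, then by continuity it is negative at an endpoint. Hence $\bar z$ violates \eqref{closed}.
\end{proof}

Some of the inequalities \eqref{closed} are redundant. The next statement exhibits a large family of facets, in which each of $\lambda_{\rho+1},\dots,\lambda_{\bar u}$ occurs.

\begin{proposition}\label{PrFacet}
In case (II) with $r\in\Z$, let $|T|=q$ and $k_i\in\{\rho+1,\dots,\bar u\}$ for $i\in N$. Suppose that $\lambda=\min_i\lambda_{k_i}$ is attained at some $s\notin T$. Then the following inequality defines a facet of $\conv(S^B)$:
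\begin{equation}\label{facet}
\sum_{i\notin T}\ell_{k_i}(z_i)-\sum_{i\in T}\frac{\lambda-1}{\lambda_{k_i}-1}\,\ell_{k_i}(F-z_i)\ \ge\ 1.
\end{equation}
\end{proposition}

\begin{proof}
The function $\ell_{k_i}$ has positive coefficients and equals $1$ at two points $h_i,h_i'$ of $H(\rho)$. Hence $\lambda_{k_i}>1$. Inequality \eqref{facet} is a rearrangement of one in \eqref{closed}, and it is strict when all pairs are full. It is tight at the $2n$ points of type 1 with $z_i\in\{h_i,h'_i\}$, where $J=T$ for $i\notin T$ and $J=(T\setminus\{i\})\cup\{s\}$ for $i\in T$.

Write any equation through these points as $\sum_{i\notin T}b_i\cdot z_i-\sum_{i\in T}b_i\cdot(F-z_i)=\mu$. For $i\notin T$ we get $b_i\cdot h_i=b_i\cdot h_i'=\mu$, so $b_i$ is the coefficient vector of $\mu\ell_{k_i}$. For $i\in T$ we get $b_i\cdot(F-h_i)=b_i\cdot(F-h'_i)=\mu(\lambda-1)$. This determines $b_i$, since $F$ is not on the line through $h_i$ and $h_i'$. The equation is therefore unique up to scaling.
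\end{proof}

In example \eqref{E} we have $q=\rho=1$, $\ell_2=(x+2y)/3$ and $\lambda_2=\frac53$. Choosing all $k_i=2$ gives the facet $\sum_i(x_i+2y_i)\ge8$.

\subsection{An Extended Formulation of $\conv(S^B)$}

The size of a formulation is its number of inequalities. We first compress the sets $H_i(p)$. Bogomolov et al.\ \cite{BFMP} gave a formulation of logarithmic size for consecutive integer points on a parabola, using the reflection relations of Kaibel and Pashkovich \cite{KP}. A projective map carries it to the hyperbola. We include their argument in homogeneous form.

\begin{proposition}\label{PrLog}
For $0<p\le u_i$, the cone generated by $\{(1,h):h\in H_i(p)\}$ has an extended formulation of size at most $2\lceil\log_2u_i\rceil+1$.
\end{proposition}

\begin{proof}
For integers $\alpha\le\beta$, let $C(\alpha,\beta)=\cone\{(1,k,k^2):k=\alpha,\dots,\beta\}$. The map $(g_0,g_1,g_2)\mapsto(g_1,g_2,pg_0)$ sends $(1,k,k^2)$ to $k(1,k,p/k)$. It thus sends $C(\lceil p\rceil,u_i)$ onto our cone.

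Put $\sigma=\alpha+\beta$. The linear map $g\mapsto g+(\sigma g_0-2g_1)(0,1,\sigma)$ exchanges the generators $k$ and $\sigma-k$. Consequently
\[
C(\alpha,\beta)=\{g+\tau(0,1,\sigma):\ g\in C(\alpha,\lfloor\sigma/2\rfloor),\ 0\le\tau\le\sigma g_0-2g_1\}.
\]
Indeed, the right side is a convex cone that contains all generators, and it is a union of segments with ends in $C(\alpha,\beta)$. Each use of this identity costs two inequalities and halves the number of generators, rounding up. A single ray needs one inequality.
\end{proof}

\begin{theorem}\label{ThEF}
\begin{enumerate}
\item[(i)] If $S^B$ has constant capacity, then $\conv(S^B)$ has an extended formulation of size at most $\sum_i(4\lceil\log_2u_i\rceil+15)$.
\item[(ii)] If $u$ is arbitrary and takes $K$ distinct values below $r$, there is one of size $O\big((K+1)(n+1)^K\sum_i\log(u_i+1)\big)$.
\item[(iii)] The smallest size of an extended formulation of $\conv(S^U)$ lies between $\sum_i\log_2(u_i+1)$ and $\sum_i(2\lceil\log_2u_i\rceil+4)$.
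\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{scheme} $\pi$ is a list of roles $e$, each with a multiplicity $n_e\in\Z_+$ and with sets $Z_{ie}$, $i\in N$. Each $Z_{ie}$ is empty, a single pair, or some $H_i(p)$. To form a point of the scheme, give each role $e$ to exactly $n_e$ indices, with at most one role per index. Choose $z_i\in Z_{ie}$ if $i$ has role $e$, and $z_i=0$ if $i$ has no role.

Suppose that the points of some schemes all lie in $S^B$ and include every extreme point of $D$. Following Balas \cite{Bal}, we combine the schemes in one system:
\begin{gather*}
\sum_\pi t_\pi=1,\qquad \sum_{\pi}\sum_{e\in\pi}\zeta_{ie}\le z_i\le F_i,\qquad (\beta_{ie},\zeta_{ie})\in\cone\{(1,h):h\in Z_{ie}\},\\
\sum_{i\in N}\beta_{ie}=n_et_\pi\quad(e\in\pi),\qquad \sum_{e\in\pi}\beta_{ie}\le t_\pi\quad(i\in N).
\end{gather*}
Its projection onto $z$ contains $D\cap\B$, since each extreme point of $D$ gives a solution with binary $t$ and $\beta$.

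Conversely, take any solution. Then $t_\pi\ge0$, and all variables of $\pi$ vanish if $t_\pi=0$. If $t_\pi>0$, the array $(\beta_{ie}/t_\pi)$ lies in a transportation polytope with integral vertices, so it is a convex combination of role assignments. In each assignment, use the pair $\zeta_{ie}/\beta_{ie}\in\conv(Z_{ie})$ when $i$ has role $e$. This shows that $(\sum_{e\in\pi}\zeta_{ie}/t_\pi)_{i\in N}\in\conv(S^B)$. The projection is therefore $D\cap\B=\conv(S^B)$. We represent the cones by Proposition \ref{PrLog}.

(i) In cases (I) and (II), use one scheme for each type of basic point that occurs. An index then has at most two roles with sets $H_i(p)$ and six roles with single pairs. It also has at most three constraints $\sum_e\beta_{ie}\le t_\pi$, and four inequalities on $z_i$. The total per index is at most $4\lceil\log_2u_i\rceil+15$. In case (III), use the two schemes in \eqref{cover}, which was derived without using $\Delta\ge1$. They need fewer inequalities.

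(ii) The set $J$ of a basic point contains only indices with $u_i<r$. Fix how many of its members have each of the $K$ bounds. There are at most $(n+1)^K$ choices, and each determines $\rho_J$. For each choice, use one scheme for type 1, one for type 2, and one for type 3 for each value of $u_j$. Full pairs with different bounds get different roles, and $Z_{ie}$ is empty when $i$ is not eligible for $e$. Each index is eligible for at most three roles in a scheme, which gives the bound.

(iii) For $v\ge r$, Theorem \ref{ThExt} leaves one scheme with one role, and the constraints $\beta_{ie}\le t_\pi$ are redundant. In the unscaled variables, $v$ appears only in the bounds $y_i\le v$. Deleting these gives a formulation of $\conv(S^U)$ of the stated size.

For the lower bound we count faces, as Goemans \cite{Goe} did for the permutahedron. A formulation of size $M$ has at most $2^M$ nonempty faces, and distinct faces of its projection have distinct faces as preimages. Consider the face $\sum_i\ell_{ik_i}(z_i)=1$ of $\conv(S^U)$, and intersect it with the plane where $z_j=0$ for all $j\neq i$. The result is the vertical ray from $(1,r)$ if $k_i=1$. It is the chord between $x_i=k_i-1$ and $x_i=k_i$ if $1<k_i\le u_i$, and the point $(u_i,r/u_i)$ if $k_i=u_i+1$. So the face determines every $k_i$, and $2^M\ge\prod_i(u_i+1)$.
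\end{proof}

The logarithmic order is also needed in case (II). If $r\in\Z$ and $\rho<\bar u$, Proposition \ref{PrFacet} gives at least $(\bar u-\rho)^{n-1}$ facets: fix $T$ and $s$, let $k_s$ minimize $\lambda_k$, and choose the other $k_i$ freely. Every extended formulation then has size at least $(n-1)\log_2(\bar u-\rho)$.

\section{The Separation Problem}

We now assume that the data are rational and encoded in binary.

\subsection{Efficient Separation for $\conv(S^B)$}

\begin{proposition}
If $S^B$ has constant capacity, or if $K$ in Theorem \ref{ThEF} is fixed, then linear optimization and separation over $\conv(S^B)$ take polynomial time. In the setting of Theorem \ref{ThClosed}, separation takes $O(n\log^2(\bar u+1))$ arithmetic operations.
\end{proposition}

\begin{proof}
The formulations of Theorem \ref{ThEF} can be written down in polynomial time. Optimization is then a linear program. To separate $\bar z$, fix $z=\bar z$ in the formulation. If the system is infeasible, a Farkas certificate yields a violated valid inequality.

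For the second claim we check the bounds, and then minimize $\Phi_{\bar z}$ over the numbers $\lambda_k$. This function is convex and the $\lambda_k$ form two strictly monotone runs, so binary search needs $O(\log(\bar u+1))$ evaluations.

An evaluation minimizes $\psi(\bar z_i)$ over $\mathcal L(\lambda)$ for each $i$. The members of $\mathcal L(\lambda)$ with $\psi(0)=0$, ordered by $k$, are consecutive vertices of one planar face of $A(\lambda)$. The same holds for the members with $\psi(F)=\lambda$, and every member is in one of these two chains. The omitted indices $\{k:\lambda_k<\lambda\}$ form an interval, which binary search locates. After that, any vertex of either chain is available in constant time. A linear function is minimized over such a convex chain by binary search. An evaluation thus costs $O(n\log(\bar u+1))$ operations. If the minimum of $\Phi_{\bar z}$ is negative, the minimizing functions give a violated inequality \eqref{closed}.
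\end{proof}

\subsection{Hardness for Arbitrary Bounds}

\begin{proposition}
\begin{enumerate}
\item[(i)] For $v=1$ and arbitrary $u$, linear optimization over $S^B$ is NP-hard. For some instances, every extended formulation of $\conv(S^B)$ has size $2^{\Omega(\sqrt n)}$.
\item[(ii)] With individual bounds $y_i\le v_i$, linear optimization is NP-hard even if all $u_i$ are equal and $u_iv_i\ge r$ for all $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) On $\B$ we have $x_i+u_iy_i-2x_iy_i=x_i(1-y_i)+y_i(u_i-x_i)\ge0$, with equality exactly for zero and full pairs. So $\sum_i(x_i+u_iy_i)\ge2r$ is valid, and the face it defines projects onto the subset sum polytope $\conv\{y\in\{0,1\}^n:\sum_iu_iy_i=r\}$. Deciding whether this polytope is nonempty is NP-complete \cite{GJ}. Avis and Tiwary \cite[Corollary 2]{AT} proved that for every $n$, some subset sum polytope with $O(n)$ items needs extended formulations of size $2^{\Omega(\sqrt n)}$. Taking faces and projections does not increase the size needed.

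(ii) Let $r$ and the $v_i$ be positive integers, and put $u_i=r$. The minimum of $\sum_iv_ix_i$ equals $r$ exactly when $r$ is a nonnegative integer combination of the $v_i$. This is the integer knapsack problem with values equal to sizes, which is NP-complete \cite{GJ}.
\end{proof}

\section{Concluding Remarks and Future Work}

Bounding the continuous variables creates extreme points at which the demand is shared among several products. Under constant capacity the convex hull still has an explicit description, because the indices interact through at most four scalars. The theorem of \cite{RM} is a case in which no such scalar is needed.

Several questions remain. Our descriptions are complete but not irredundant, and for fractional $r/v$ it would be useful to list the critical parameters that produce facets. For a fixed number of distinct bounds $u_i$ we have a compact extended formulation, but in general no description in the original variables. The knapsack constraints and the multiple demand rows raised in \cite{RM} are not treated here, and we have not tested the new inequalities computationally.

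\begin{thebibliography}{99}
\bibitem{AT} D. Avis and H. R. Tiwary. On the extension complexity of combinatorial polytopes. \emph{Math. Program.} 153 (2015). Numbering as in arXiv:1302.2340.
\bibitem{Bal} E. Balas. Disjunctive programming: properties of the convex hull of feasible points. \emph{Discrete Appl. Math.} 89 (1998), 3--44.
\bibitem{BFMP} Y. Bogomolov, S. Fiorini, A. Maksimenko and K. Pashkovich. Small extended formulations for cyclic polytopes. \emph{Discrete Comput. Geom.} 53 (2015). arXiv:1401.8138.
\bibitem{CRT} K. Chung, J.-P. P. Richard and M. Tawarmalani. Lifted inequalities for 0-1 mixed-integer bilinear covering sets. \emph{Math. Program.} 145 (2014), 403--450.
\bibitem{DSW} S. S. Dey, A. Santana and Y. Wang. New SOCP relaxation and branching rule for bipartite bilinear programs. \emph{Optim. Eng.} 20 (2019), 307--336.
\bibitem{GJ} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
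\bibitem{Goe} M. X. Goemans. Smallest compact formulation for the permutahedron. \emph{Math. Program.} 153 (2015), 5--11.
\bibitem{GDR} X. Gu, S. S. Dey and J.-P. P. Richard. Lifting convex inequalities for bipartite bilinear programs. arXiv:2106.12625, 2021.
\bibitem{Har} I. Harjunkoski, T. Westerlund, R. P\"orn and H. Skrifvars. Different transformations for solving non-convex trim-loss problems by MINLP. \emph{European J. Oper. Res.} 105 (1998), 594--603.
\bibitem{KP} V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In \emph{Facets of Combinatorial Optimization}, Springer, 2013, 77--100.
\bibitem{OY} H.-J. Oh and B. Yang. On the convexification of a bilinearly constrained set with a common variable. arXiv:2610.16116, 2026.
\bibitem{PVW} M. W. Padberg, T. J. Van Roy and L. A. Wolsey. Valid linear inequalities for fixed charge problems. \emph{Oper. Res.} 33 (1985), 842--861.
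\bibitem{RM} H. Rahman and A. Mahajan. Facets of a mixed-integer bilinear covering set with bounds on variables. arXiv:1707.06712, 2017.
\bibitem{TRC} M. Tawarmalani, J.-P. P. Richard and K. Chung. Strong valid inequalities for orthogonal disjunctions and bilinear covering sets. \emph{Math. Program.} 124 (2010), 481--512.
\end{thebibliography}

\end{document}
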